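# The communication cost of temporal information for finding a hidden clique

Claude

*Autonomous unpublished manuscript*

## Abstract

In Loewenthal's model of a growing community, a clique of size $k=n^\alpha$ is formed in a random graph on $n$ nodes, one member per step, and the edges added in each step form a snapshot. We ask how many bits must be extracted from this history in order to find the clique.

We cut the history into fixed epochs of $\ell$ consecutive steps. An algorithm may adaptively query any function of a single epoch, and it has no other access to the graph. For all constants $\ell\ge1$ and $0<\alpha<\frac12$ with $\alpha\neq\frac1{\ell+2}$, we determine the number of bits up to a factor $n^{o(1)}$. It is $n^2/k^2$ if $\alpha<\frac1{\ell+2}$, and $n/k^\ell+k$ if $\alpha>\frac1{\ell+2}$. The exponent is therefore discontinuous: for single snapshots it drops from $4/3$ to $2/3$ at $k=n^{1/3}$. The lower bounds are unconditional, and the algorithms run in polynomial time.

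As a consequence, $\alpha=\frac13$ is the threshold for finding the community with near-linear memory and polylogarithmically many passes over the edges in their order of creation.

## 1 Introduction

### 1.1 Motivation – reading the history of a network

Loewenthal [Loe14] showed that the creation times of the edges make a hidden community much easier to find. Given the final graph, a clique of size $k=n^\alpha$ can be found in polynomial time from $O(n^{2-c\alpha})$ time-stamps, for any constant $c<1$, or from $O(\log n)$ snapshots. One early snapshot suffices when $k$ is at least a large constant times $n^{1/3}\log n$.

These algorithms read the history in raw form. Whoever stores a snapshot could instead process it and report only what matters, such as unusual degrees or sketches of neighborhoods. We determine how much such processing can save. It turns out that $n^{1/3}$, which enters [Loe14] through the limits of known hidden clique algorithms, is also an information-theoretic barrier.

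### 1.2 Hidden cliques under limited access

The Hidden Clique problem [Jer92, Kuc95] asks for a $k$-clique planted in $G(n,\frac12)$. Polynomial-time algorithms are known for $k=\Omega(\sqrt n)$ [AKS98].

Unconditional lower bounds are known when access to the graph is limited. Rácz and Schiffer [RS20] showed that detection takes $\tilde\Theta(n^2/k^2)$ adjacency queries. Rashtchian, Woodruff, Ye and Zhu [RWYZ21] proved an $\Omega(n^2/k^2)$ communication bound for $\binom k2$ players who each hold one clique edge, which gives $\tilde\Omega(n^2/k^4)$ for sketching and streaming. Chen and Grossman [CG19] proved a lower bound for players who hold adjacency lists, when $k\le n^{1/4-\epsilon}$. Garg, Hastings, Pabbaraju and Sharan [GHPS26] proved that detecting a planted biclique in $P$ passes over adjacency lists takes $\tilde\Omega(n^2/(Pk^4))$ bits of memory.

These bounds do not cover time-stamped inputs. Time-stamps carry additional information about the clique, a single snapshot contains up to $k-1$ of its edges in one star, and the snapshots are dependent because they are disjoint. Like [RWYZ21, GHPS26], we build on the Hellinger distance method of [BJKS04, Jay09, BGM+16].

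### 1.3 Our model – epoch queries

The input is the hidden clique process of [Loe14]. The community is $K=\{w_1,\dots,w_k\}$. At step $t\in[k]$, every unconnected pair becomes an edge with probability $p=1-2^{-1/k}$, and $w_t$ is connected to the rest of $K$. The snapshot $E_t$ is the set of edges added at step $t$.

The steps are cut into *epochs* $\{1,\dots,\ell\},\{\ell+1,\dots,2\ell\},\dots$, the last of which may be shorter. An *epoch query* specifies an epoch $T$ and an arbitrary function of $(E_t)_{t\in T}$, and returns its value. The *cost* of an algorithm is the logarithm of its number of possible transcripts.

Thus a blackboard protocol with one player per epoch costs at most the number of bits it writes. An *edge query*, which asks for the time-stamp of one pair, can be put to the epochs in turn. It has $k+1$ possible outcomes, so it costs $\log(k+1)$.

Unlike [Loe14], we do not give the final graph for free. An unconditional lower bound cannot allow this, since the graph determines $K$ with high probability. Our lower bounds make no claim about polynomial-time algorithms that are given the graph.

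### 1.4 Our results

Throughout, $\ell\ge1$, $0<\alpha<\frac12$ and $\epsilon>0$ are constants, and $k=\lfloor n^\alpha\rfloor$. "With high probability" means with probability $1-o(1)$. The cost of finding $K$ is $n^{f(\alpha)\pm o(1)}$, where

$$f(\alpha)=\begin{cases}2-2\alpha&\text{if }\alpha<\frac1{\ell+2},\\ \max\{1-\ell\alpha,\ \alpha\}&\text{if }\alpha>\frac1{\ell+2}.\end{cases}$$

We do not treat the boundary value $\alpha=\frac1{\ell+2}$.

#### 1.4.1 Small cliques

Our main result is that below the threshold, a cheap algorithm learns essentially nothing about $K$.

**Theorem 1.1.** *Let $\alpha<\frac1{\ell+2}$. For every randomized epoch-query algorithm of cost at most $n^{2-\epsilon}/k^2$, the joint distribution of $K$ and the transcript is within total variation distance $o(1)$ of a product distribution. In particular, if the algorithm outputs a node, this node lies in $K$ with probability $o(1)$.*

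Edge queries already match this bound, so arbitrary processing of whole epochs saves at most a factor $n^{o(1)}$.

**Theorem 1.2.** *There is a polynomial-time algorithm that uses only edge queries, has cost $O(n^2\log^5n/k^2)$, and finds $K$ with high probability.*

#### 1.4.2 Large cliques

**Theorem 1.3.** *Let $\frac1{\ell+2}<\alpha<\frac12$.*

1. *With high probability and in polynomial time, epoch queries find a node of $K$ at cost $O(\log n)$, and all of $K$ at cost $O((n/k^\ell+k)\log^2n)$.*
2. *Every randomized epoch-query algorithm of cost at most $n^{-\epsilon}(n/k^\ell+k)$ outputs $K$ with probability $o(1)$.*

#### 1.4.3 Streaming

Suppose the edges arrive with their time-stamps in order of creation, with ties broken in a fixed or uniformly random order.

**Corollary 1.4.** *If $\alpha<\frac13$, an algorithm that makes $P$ passes, uses $M$ bits of memory and finds a node of $K$ with constant probability has $PM\ge n^{2-3\alpha-o(1)}=n^{1+\Omega(1)}$. If $\frac13<\alpha<\frac12$, two passes and $O(n\log n)$ bits suffice to find $K$ with high probability.*

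## 2 Hidden clique problem with epoch queries

### 2.1 The model

Logarithms are in base 2, and implicit constants may depend on $\alpha$ and $\ell$. Let $\pi_t=p(1-p)^{t-1}$. Since $\frac1{2k}\le p\le\frac1k$ and $(1-p)^k=\frac12$,

$$\frac1{4k}\le\pi_t\le\frac1k,\qquad \sum_{t=1}^k\pi_t=\frac12 .$$

We call the elements of $[k]$ *names*. A *pattern* $\theta$ consists of independent variables $\theta_{ij}$, one for each pair of names $i<j$, with

$$\Pr[\theta_{ij}=t]=\pi_t\quad(t<i),\qquad \Pr[\theta_{ij}=i]=(1-p)^{i-1}.$$

The input is generated as follows. Choose a uniformly random injection $w:[k]\to V=[n]$ and a pattern $\theta$, and give the pair $w_iw_j$ the time-stamp $\tau(w_i,w_j)=\theta_{ij}$. Every other pair independently gets time-stamp $t$ with probability $\pi_t$, and is a non-edge ($\tau=0$) with probability $\frac12$.

A *history* is any sequence of $k$ disjoint sets of pairs. A deterministic algorithm is a finite decision tree whose internal nodes are epoch queries. Its cost $C$ is the logarithm of the number of leaves reached by histories. The tree can also be run when different epochs contain a common pair, and we use this in the analysis.

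A randomized algorithm is a distribution over trees of cost at most $C$. Our lower bounds are uniform over such trees, so in proving them we fix one tree.

### 2.2 Preliminary observations

The Hellinger distance is defined by $h^2(P,Q)=1-\sum_\omega\sqrt{P(\omega)Q(\omega)}=\frac12\|\sqrt P-\sqrt Q\|_2^2$. It is a metric, its square is convex, and total variation distance is at most $\sqrt2\,h$.

**Configurations.** We first make the snapshots conditionally independent. A *configuration* $c$ gives every pair of nodes a *state*, which is $0$, $t$ or $t^*$ for some $t\in[k]$. It generates a random history:

- A pair in state $0$ is a non-edge.
- A pair in state $t$ is in $E_t$.
- A pair in state $t^*$ is in $E_t$ or is a non-edge, according to an independent fair coin.

Let $\Pi_c$ be the distribution of the leaf reached, and write $h(c,c')=h(\Pi_c,\Pi_{c'})$.

An epoch $T$ *owns* the states $t$ and $t^*$ for $t\in T$. The *$T$-part* of $c$ is the list of pairs whose states are owned by $T$, together with these states. The *null distribution* on states is

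$$\mu(0)=\tfrac14,\qquad \mu(t)=\pi_t/2,\qquad \mu(t^*)=\pi_t .$$

A *null configuration* has independent states with distribution $\mu$. It generates the history of a graph with no planted clique. The states owned by one epoch have total mass at most $3\ell/(2k)$.

The first lemma combines an inequality of Jayram [Jay09] with the Pythagorean lemma of [BJKS04]. We include the proof.

**Lemma 2.1.** *Let $c,c'$ be configurations. For each epoch $T$, let $c^T$ be any configuration with the same $T$-part as $c'$. Then $h^2(c,c')\le8\sum_Th^2(c,c^T)$.*

*Proof of Lemma 2.1.* For a set $\mathcal A$ of epochs, let $\Pi^{\mathcal A}$ be the distribution of the leaf when the epochs in $\mathcal A$ are generated from $c'$ and the others from $c$, all independently. The probability of a leaf is a product of one factor per epoch. Hence for disjoint $\mathcal A,\mathcal B$ we have $\Pi^{\mathcal A}\Pi^{\mathcal B}=\Pi^\emptyset\Pi^{\mathcal A\cup\mathcal B}$ pointwise, and so $h(\Pi^{\mathcal A},\Pi^{\mathcal B})=h(\Pi^\emptyset,\Pi^{\mathcal A\cup\mathcal B})$.

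Let $\mathcal A_1,\dots,\mathcal A_m$ be disjoint, with $m$ even. Since $h$ is Euclidean,

$$\sum_{i<j}h^2(\Pi^{\mathcal A_i},\Pi^{\mathcal A_j})\le m\sum_ih^2(\Pi^\emptyset,\Pi^{\mathcal A_i}).$$

By averaging over perfect matchings, the sets can be merged in pairs so that the sum on the right grows by a factor of at most $m/(m-1)$. Start from the singletons, padded with empty sets to a power of two, and merge repeatedly. As $\prod_{j\ge1}(1-2^{-j})^{-1}<4$, we get $h^2(c,c')\le4\sum_Th^2(\Pi^\emptyset,\Pi^{\{T\}})$.

Now write $\Pi_c=ab$ and $\Pi_{c^T}=a'b'$, where $a,a'$ are the factors of epoch $T$. Then $\Pi^{\{T\}}=a'b$, and $ab'$ is also a distribution. Summing over leaves,

$$h^2(ab,a'b)+h^2(ab',a'b')=2-\sum\sqrt{aa'}\,(b+b')\le2-2\sum\sqrt{aa'bb'}=2h^2(c,c^T).\qquad\square$$

**Sensitivity to one pair.** Let $\delta_t(c,e)$ be the value of $h^2$ between the two configurations obtained from $c$ by giving the pair $e$ the state $0$ or the state $t$. It does not depend on $c(e)$. Define

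$$\Delta_T(c,e)=\sum_{t\in T}\delta_t(c,e)+\sum_{t=1}^k\pi_t\,\delta_t(c,e)\ \le\ \ell+1 .$$

**Lemma 2.2.** *Let $D$ be a set of pairs. Let $c$ be a random configuration in which the states on $D$ have distribution $\mu$, independently of each other and of the remaining states. Then $\sum_T\sum_{e\in D}\mathbb E\,\Delta_T(c,e)\le5kC$.*

*Proof of Lemma 2.2.* For a fair bit $B$ and any random variable $Y$, the mutual information $I(B;Y)$ is at least the value of $h^2$ between the distributions of $Y$ given $B=0$ and given $B=1$ [BJKS04].

Fix $c$, and let $Y$ be the leaf. The coins $B_e$ are independent, so $\sum_eI(B_e;Y)\le H(Y)\le C$. Therefore $\sum_t\sum_{e:\,c(e)=t^*}\delta_t(c,e)\le C$. Taking expectations gives $\sum_{e\in D}\sum_t\pi_t\,\mathbb E\,\delta_t(c,e)\le C$. Finally $\sum_T\Delta_T\le5k\sum_t\pi_t\delta_t$, because $\pi_t\ge\frac1{4k}$ and there are at most $k$ epochs. $\square$

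**Painting.** Let $y$ be a configuration, $x:[k]\to V$ an injection, $\theta$ a pattern and $F$ a set of pairs of names. The configuration $\mathrm{paint}_T(y;x,\theta,F)$ is obtained from $y$ by treating each pair $x_ix_j$ with $ij\in F$ as follows.

- If $\theta_{ij}\in T$, its state becomes $\theta_{ij}$.
- If $\theta_{ij}\notin T$ and its state is owned by $T$, its state becomes $0$.
- Otherwise its state is unchanged.

On these pairs, epoch $T$ now sees what it would see if the community were $x$.

Call a probability density with respect to $\mu$ *$T$-mild* if it is at most $2$ on the states owned by $T$ and at most $1+6\ell/k$ elsewhere. Call it *$T$-heavy* if it is at most $8k$ on the states owned by $T$ and at most $4$ elsewhere. For names $i<j$, let $q_{ij}=1$ if $i\in T$, and $q_{ij}=1/k$ otherwise. Note that $\sum_{i<j}q_{ij}=O(k)$.

**Lemma 2.3.** *Fix a configuration $c$ outside $e=x_ix_j$, where $i<j$. Draw $c(e)$ from $\mu$, and obtain $c'$ by painting $e$ for $T$ with an independent $\theta_{ij}$.*

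1. *The density of $c'(e)$ is $T$-heavy, and it is $T$-mild if $i\notin T$.*
2. *$\Pr[c'\ne c]=O(q_{ij})$ and $\mathbb E\,h^2(c,c')\le O(q_{ij})\,\Delta_T(c,e)$.*

*Proof of Lemma 2.3.* At a state $t\in T$ the density is $2\Pr[\theta_{ij}=t]/\pi_t$. This is at most $8k$, and at most $2$ if $i\notin T$. At the state $0$ the density is at most $1+6\ell/k$, and at every other state it is at most $1$.

By convexity, changing the state of $e$ between $0$ and either $t$ or $t^*$ has $h^2\le\delta_t(c,e)$. The event $\theta_{ij}\in T$ has probability $O(q_{ij})$. Given $\theta_{ij}=t\in T$, passing through the state $0$ gives $\mathbb E\,h^2\le2\delta_t+3\sum_s\pi_s\delta_s\le3\Delta_T$. The only other change erases a state owned by $T$. It has probability $O(1/k)$, and then $h^2\le\Delta_T$. $\square$

We write $X\lesssim Y$ if, for every constant $\gamma>0$, we have $X\le n^\gamma Y+n^{-1/\gamma}$ once $n$ is large in terms of $\alpha,\ell,\gamma$. We use two rules.

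**(R1)** *If $L\ge0$ satisfies $\mathbb EL^r=O_r(1)$ for every fixed integer $r$, and $0\le\phi\le\ell+1$, then $\mathbb E[L\phi]\lesssim\mathbb E\phi$.* Indeed, $\mathbb E[L\mathbf 1_{L>n^\gamma}]\le n^{-\gamma(r-1)}\mathbb EL^r$.

**(R2)** *Suppose that $c_0,\dots,c_m$ are obtained by painting $m\le k$ pairs one at a time. Suppose these pairs have independent null states, independent of the pattern, and at most $\ell$ of them have $q_{ij}=1$. Then $\mathbb E\,h^2(c_0,c_m)\lesssim\sum_a\mathbb E\,h^2(c_{a-1},c_a)$.* By Lemma 2.3, more than $\log n$ states change with probability only $n^{-\omega(1)}$. Otherwise we apply the triangle and Cauchy–Schwarz inequalities to the steps that change a state.

## 3 Small cliques

### 3.1 Upper bound

We combine the node sampling of [RS20] with the idea of [Loe14] of guessing a few members together with their names.

**Algorithm SAMPLE**

1. Let $R$ be the first $\lceil n\log^2n/k\rceil$ nodes, and query all pairs in $R$. Set $d=\lceil2/\alpha\rceil$.
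2. For all $u_1,\dots,u_d\in R$ and $t_1,\dots,t_d\in[k]$, let $U=\{v\in R:\tau(u_j,v)=t_j\text{ for all }j\}$. Let $\hat U$ consist of the nodes of $R$ that are equal or adjacent to every node of $U$.
3. Let $Q$ be the largest clique among the sets $\hat U$. Fail if there is none, or if $|Q|>2\log^2n$.
4. Query all pairs that meet $Q$. Return the nodes that are equal or adjacent to every node of $Q$.

*Proof of Theorem 1.2.* The bounds on time and cost are immediate. Each of the following statements holds with high probability.

We have $|R\cap K|=(1+o(1))\log^2n$. No node outside $K$ is adjacent to more than two thirds of $R\cap K$, and there is no clique of size $3\log n$ outside $K$. Hence $R\cap K$ is the unique largest clique in $R$, and step 4 returns $K$ if $Q=R\cap K$.

Consider the guess in which $t_1,\dots,t_d$ are the smallest names in $R\cap K$ and $u_j=w_{t_j}$. A node outside $K$ enters $U$ with probability at most $k^{-d}=O(n^{-2})$, so $U\subseteq K$. The remaining nodes of $R\cap K$ enter $U$ independently with probability at least $2^{-d}$, so $|U\cap K|=\Omega(\log^2n)$. Given $w$, the set $U\cap K$ depends only on pairs inside $K$, so no outside node is adjacent to all of it. Thus $\hat U=R\cap K$. $\square$

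### 3.2 Lower bound

We now prove Theorem 1.1. Assume $\alpha<\frac1{\ell+2}$, so that

$$\eta:=k^{\ell+2}/n=o(1).$$

The idea is to show each epoch a different *decoy* community. The decoy of an epoch shares with $K$ only the members that act during that epoch. We prove that the history with decoys is statistically indistinguishable from pure noise. We then replace one decoy by $K$. The Efron–Stein inequality shows that this costs about $k$ single-pair changes in squared Hellinger distance, where the triangle inequality would give $k^2$. Lemma 2.1 adds these costs over the epochs.

#### 3.2.1 Construction of the decoys

For every epoch $T$, define an injection $x^T:[k]\to V$, the decoy of $T$. Its *centers* are $x^T_i=w_i$ for $i\in T$. Its other nodes are *private*. The private nodes of all decoys are distinct and uniformly random outside $K$.

Let $F_T$ be the set of pairs of names that are not contained in $T$. The sets of pairs $x^T(F_T)$ are disjoint, and none contains a pair inside $K$.

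Let $z$ be a null configuration, and let $\theta$ and all $\theta^T$ be patterns. These are independent of each other and of the injections. We define four configurations.

- $c^0$ is obtained from $z$ by applying $\mathrm{paint}_S(\,\cdot\,;x^S,\theta^S,F_S)$ for every epoch $S$.
- $y^T$ is defined in the same way, except that epoch $T$ is skipped. Thus $c^0=\mathrm{paint}_T(y^T;x^T,\theta^T,F_T)$.
- $c^T=\mathrm{paint}_T\big(y^T;w,\theta,\binom{[k]}2\big)$.
- $c^1$ is obtained from $z$ in two stages. First we *clear* $z$: for every $S$ and $ij\in F_S$ with $\theta^S_{ij}\in S$, if the state of $x^S_ix^S_j$ is owned by an epoch other than $S$, it becomes $0$. Then every pair $w_iw_j$ gets the state $\theta_{ij}$.

**Claim 3.1.** *$c^T$ and $c^1$ have the same $T$-part.*

*Proof of Claim 3.1.* Inside $K$, both $T$-parts consist of the pairs with $\theta_{ij}\in T$, in state $\theta_{ij}$. On the other pairs, both are the $T$-part of $z$ with the pairs $x^S_ix^S_j$ removed, for all $S\ne T$ and $ij\in F_S$ with $\theta^S_{ij}\in S$. $\square$

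We need two moment bounds, proved in Appendix A. In both, $L$ is the density of the described configuration with respect to a null configuration, $\mathbb E$ is taken under the null distribution, and $r$ is any fixed positive integer.

**Lemma 3.2.** *Let $\mathcal S$ be a set of epochs, whose names are split into at most two groups. Let $w$ map the groups by independent uniform bijections onto prescribed disjoint sets of nodes. Choose the private nodes of the decoys $x^S$, $S\in\mathcal S$, distinct and uniform outside a prescribed set of at most $2k$ nodes that contains those sets.*

*Given these choices, let all states be independent. For $S\in\mathcal S$ and $ij\in F_S$, the state of $x^S_ix^S_j$ has a prescribed density, which is $S$-heavy if $ij$ meets $S$ and $S$-mild otherwise. All other states are null. Then $\mathbb EL^r=1+O_r(\eta)$.*

*If all the densities are at most $4$, the same holds with $w$ fixed.*

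**Lemma 3.3.** *Let $F$ be a set of pairs of names, and let $ij\notin F$. Let $x$ be a uniform injection with $x_i$ and $x_j$ prescribed, let $y$ be null and let $\theta$ be a pattern, all independent. Then $\mathrm{paint}_T(y;x,\theta,F)$ satisfies $\mathbb EL^r=O_r(1)$.*

#### 3.2.2 Analysis of one epoch

Let $\bar\Delta_T=\mathbb E\,\Delta_T(c,e)$, where $c$ is null and $e$ is an independent uniform pair. By Lemma 2.2,

$$\sum_T\bar\Delta_T\le\frac{5kC}{\binom n2}.\tag1$$

**Claim 3.4.** *Let $y$ be null, $x$ a uniform injection and $\theta$ a pattern, all independent. Write $c_F=\mathrm{paint}_T(y;x,\theta,F)$. For every $F$ and $ij\notin F$,*

$$\mathbb E\,h^2(c_F,c_{F\cup\{ij\}})\lesssim q_{ij}\bar\Delta_T .$$

*Proof of Claim 3.4.* Let $e=x_ix_j$. Given $x$, the variables $y(e)$ and $\theta_{ij}$ are independent of the other states of $c_F$. By Lemma 2.3, the left side is at most $O(q_{ij})\,\mathbb E\,\Delta_T(c_F,e)$. Condition on $x_i$ and $x_j$. By Lemma 3.3 and (R1), we may replace $c_F$ by a null configuration. Averaging over $x_i,x_j$ gives the claim. $\square$

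**Claim 3.5.** $\mathbb E\,h^2(c^0,c^T)\lesssim k\bar\Delta_T$.

*Proof of Claim 3.5.* **Removing the other decoys.** Let $Z$ consist of $x^T$ and the two unordered sets $\{w_i:i<\min T\}$ and $\{w_i:i>\max T\}$.

Painting for $T$ uses only whether $\theta_{ij}\in T$, and its value if so. The joint distribution of this information is invariant under permutations of the names below $T$, and under permutations of the names above $T$. Hence

$$\mathbb E\big[h^2(c^0,c^T)\mid y^T,w,x^T\big]=\phi(y^T,Z)$$

for a function $\phi$ with values in $[0,1]$.

Given $Z$, Lemma 2.3 shows that $y^T$ is of the form in Lemma 3.2, where $\mathcal S$ consists of all epochs except $T$. By (R1), $\mathbb E\,\phi(y^T,Z)\lesssim\mathbb E\,\phi(y,Z)$, where $y$ is a null configuration independent of everything else. It therefore suffices to bound the expected value of $h^2$ between

$$\mathrm{paint}_T(y;x^T,\theta^T,F_T)\qquad\text{and}\qquad\mathrm{paint}_T\big(y;w,\theta,\tbinom{[k]}2\big).$$

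At most $\binom\ell2$ pairs of names lie outside $F_T$. By Claim 3.4 and the triangle inequality, we may replace $\binom{[k]}2$ by $F_T$, at the price of a constant factor and an additive term $\lesssim\bar\Delta_T$.

**Exchanging the decoy and the community.** Condition on $y$, on the centers of $x^T$, and on the unordered set $\{w_i,x^T_i\}$ for each $i\notin T$. A vector $\beta\in\{0,1\}^{[k]\setminus T}$ selects one node from each of these sets. Together with the centers, this defines an injection $x(\beta)$. Let

$$g(\beta,\theta)=\sqrt{\Pi_c/2},\qquad\text{where } c=\mathrm{paint}_T(y;x(\beta),\theta,F_T).$$

Euclidean distances between values of $g$ are Hellinger distances.

Under the conditioning, each of $(x^T,\theta^T)$ and $(w,\theta)$ is distributed as $(x(\beta),\theta)$ with $\beta$ uniform. Comparing both with the mean of $g$, the expected squared distance between the two configurations is at most $4\,\mathbb E\|g-\mathbb Eg\|^2$.

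The variables $\beta_i$ and $\theta_{ij}$ are independent. The Efron–Stein inequality [ES81, Ste86], summed over the entries of $g$, states that

$$\mathbb E\|g-\mathbb Eg\|^2\le\frac12\sum_a\mathbb E\|g-g^{(a)}\|^2,$$

where $g^{(a)}$ is obtained by resampling the $a$-th variable. We now average over the conditioning. Then $x(\beta)$ is a uniform injection independent of $y$ and $\theta$, so Claim 3.4 applies.

- *Resampling $\theta_{ij}$, for $ij\in F_T$.* The configurations before and after resampling both arise from $c_{F_T\setminus\{ij\}}$ by painting one pair. The term is at most $4\,\mathbb E\,h^2(c_{F_T\setminus\{ij\}},c_{F_T})\lesssim q_{ij}\bar\Delta_T$.
- *Resampling $\beta_i$.* Let $F'$ be $F_T$ without the pairs that contain $i$. Both configurations arise from $c_{F'}$, which does not depend on $\beta_i$. The term is thus at most $4\,\mathbb E\,h^2(c_{F'},c_{F_T})$. Since $i\notin T$, rule (R2) applies. With Claim 3.4 it gives the bound $\lesssim\sum_{j\ne i}q_{ij}\bar\Delta_T$, where $q_{ji}=q_{ij}$.

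The sum of all terms is $\lesssim\sum_{i<j}q_{ij}\bar\Delta_T=O(k)\bar\Delta_T$. $\square$

#### 3.2.3 Success probability

*Proof of Theorem 1.1.* By Lemma 2.1, Claims 3.1 and 3.5, and (1),

$$\mathbb E\,h^2(c^0,c^1)\le8\sum_T\mathbb E\,h^2(c^0,c^T)\lesssim\frac{k^2C}{n^2}\le n^{-\epsilon}.$$

So the joint distribution of $K$ and the leaf changes by $o(1)$ in total variation when $c^1$ is replaced by $c^0$. It remains to identify these two distributions. Recall that a distribution with density $L$ is within total variation distance $\frac12\sqrt{\mathbb EL^2-1}$ of the null distribution.

Clearing a null pair gives density at most $1+3\Pr[\theta^S_{ij}\in S]$ at the state $0$, and at most $1$ elsewhere. This density is at most $4$, and it is $S$-mild when $ij$ does not meet $S$. By the last part of Lemma 3.2, the cleared $z$ is within $o(1)$ of a null configuration even given $w$. Hence $K$ and the history generated by $c^1$ are jointly within $o(1)$ of the true input distribution.

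Given the set $K$, the configuration $c^0$ is of the form in Lemma 3.2, with all epochs and a single group. Hence $(K,c^0)$ is within $o(1)$ of a uniform $k$-set together with an independent null configuration.

Combining the three approximations, $K$ and the true transcript are within $o(1)$ of being independent. A node computed from the transcript therefore lies in $K$ with probability at most $k/n+o(1)$. $\square$

## 4 Large cliques

In this section $\frac1{\ell+2}<\alpha<\frac12$, except where stated otherwise.

### 4.1 Upper bound

Above the threshold, an early epoch can recognize the members that act in it. For an epoch $T$ and a tuple $u=(u_t)_{t\in T}$ of distinct nodes, let

$$\Gamma_T(u)=\{v:\ u_tv\in E_t\text{ for all }t\in T\}.$$

Write $w_T=(w_t)_{t\in T}$, $b=\lceil3\log n\rceil$ and $N=\lceil n/k^\ell+2k\rceil$.

**Claim 4.1.** *With high probability, for each of the first $b$ epochs $T$, the unique maximizer of $|\Gamma_T(u)|$ is $w_T$, and $|\Gamma_T(w_T)|\le N$.*

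*Proof of Claim 4.1.* Condition on $w$, and let $\rho=\prod_{t\in T}\pi_t\le k^{-\ell}$. For every $u$, the variable $|\Gamma_T(u)\setminus K|$ is binomial with mean $n\rho-O(1)$. By Bernstein's inequality it is within $k/10$ of $n\rho$, except with probability

$$\exp\!\Big(-\Omega\Big(\frac{k^2}{n/k^\ell+k}\Big)\Big)=\exp(-n^{\Omega(1)}).$$

The nodes $w_j$ with $j>\max T$ lie in $\Gamma_T(w_T)$ independently with probability $1-O(\log n/k)$. So $|\Gamma_T(w_T)\cap K|\ge k/2$, except with probability $n^{-\omega(1)}$.

If $u_t\ne w_t$, each node of $K\setminus\{u_t,w_t\}$ is joined to $u_t$ in $E_t$ independently with probability at most $1/k$. So $|\Gamma_T(u)\cap K|\le\log n$, except with probability $n^{-\omega(1)}$. A union bound over $T$ and $u$ completes the proof. $\square$

**Algorithm CENTERS**

1. Ask each of the first $b$ epochs for a maximizer of $|\Gamma_T(u)|$. Let $W$ be the set of nodes received.
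2. Ask each of the first two epochs for its maximizing set $\Gamma_T(u)$, truncated to $N$ nodes. Let $U$ be the union of the two sets.
3. Query all pairs between $U$ and $W$. Return $W$ together with the nodes of $U$ that are adjacent to all of $W$.

*Proof of Theorem 1.3, part 1.* By Claim 4.1, with high probability the first query already returns nodes of $K$, and $W=\{w_1,\dots,w_{b\ell}\}$.

A node $w_j$ with $j>2\ell$ is missing from $\Gamma_T(w_T)$ for both of the first two epochs with probability $O(k^{-2})$. A node outside $K$ is adjacent to all of $w_1,\dots,w_{b\ell}$ with probability at most $n^{-3}$. So the output is $K$ with high probability. The cost is $O(N\log^2n)$, and the time, including that needed to answer the queries, is $n^{\ell+O(1)}$. $\square$

### 4.2 Lower bound

*Proof of Theorem 1.3, part 2.* Either $C\le2n^{-\epsilon}k$ or $C\le2n^{1-\epsilon}/k^\ell$. In the first case the success probability is at most $2^C/\binom nk=o(1)$.

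In the second case we reveal all members but one, as is done for bicliques in [RWYZ21]. Condition on $w_1,\dots,w_{k-1}$ and on $\theta_{ij}$ for $i<j<k$. Let $y$ have these states on the pairs $w_iw_j$ and null states elsewhere. It is independent of $w_k$.

Obtain $y'$ from $y$ by giving every pair $w_iw_k$ the state $\theta_{ik}$. Then $y'$ generates the true input. With $F=\{ik:i<k\}$, the configuration $y_T=\mathrm{paint}_T(y;w,\theta,F)$ has the same $T$-part as $y'$.

Paint the pairs one at a time, leaving those with $i\in T$ to the end. Given $w_k$, the density of the configuration before any step, relative to the distribution of $y$, is a product of at most $k$ mild densities and at most $\ell-1$ heavy ones. The product of the mild densities has $r$-th moment $(1+O_r(1/k))^k=O_r(1)$. The product of the heavy ones is at most $(8k)^{\ell-1}$. By (R2), Lemma 2.3 and (R1),

$$\mathbb E\,h^2(y,y_T)\lesssim k^{\ell-1}\sum_{i<k}\mathbb E\,\Delta_T(y,w_iw_k).$$

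The node $w_k$ is uniform among $n-k+1$ nodes. Apply Lemma 2.1, and then Lemma 2.2 to the pairs between $\{w_1,\dots,w_{k-1}\}$ and the other nodes. This gives

$$\mathbb E\,h^2(y,y')\lesssim k^{\ell-1}\cdot\frac{5kC}{n-k+1}=O(n^{-\epsilon}).$$

Under $y$ the leaf is independent of $w_k$. Hence the algorithm outputs $K$ with probability at most $\frac1{n-k+1}+o(1)$. $\square$

### 4.3 Consequences for streaming

*Proof of Corollary 1.4.* Take $\ell=1$. Fix the algorithm's random bits and the tie-breaking order. In each pass, the memory after step $t$ is a function of $E_t$ and of the memory before that step. A streaming algorithm therefore yields an epoch-query algorithm of cost at most $PkM$. For $\alpha<\frac13$, Theorem 1.1 gives the lower bound.

For $\alpha>\frac13$, the first pass finds a node of maximum degree in each of $E_1,\dots,E_b$, reusing $n$ counters. By Claim 4.1, these nodes are $w_1,\dots,w_b$ with high probability. The second pass counts, for every node, its neighbors among them. With high probability, $K$ consists of these $b$ nodes and the nodes whose count is $b$. $\square$

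## A Additional proofs for section 3

In both lemmas the configuration is a mixture of product distributions over a random placement of nodes. Take $r$ independent placements, called *replicas*. A replica *covers* a pair if it assigns that pair one of the specified densities. A cover is *central* if its pair of names meets the epoch in question. Central covers have heavy densities, and the others have mild densities. We have

$$\mathbb EL^r=\mathbb E_{\text{replicas}}\prod_eI_e ,$$

where $I_e$ is the $\mu$-integral of the product of the densities of the covers of $e$.

If $e$ has at most one cover, then $I_e=1$. Otherwise, split the integral according to the epoch that owns the state, recalling that each epoch owns mass $O(1/k)$. For a constant $A=A(r,\ell)\ge1$ we obtain:

- $I_e\le1+A/k$ if no cover is central.
- $I_e\le Ak^{m-1}$ if $m\ge1$ is the largest number of central covers that come from one epoch.
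- $I_e\le A$ if all the densities are at most $4$.

In each proof we assign a *charge* to every cover of $e$ except the first, so that the product of the charges is at least $I_e$. We then bound the expected product of the charges of one replica, given the earlier replicas. Constants may depend on $r$.

*Proof of Lemma 3.2.* Private nodes avoid the prescribed set of centers. So if one cover of a pair is central, all its covers are central, with the same center. Charge a non-central cover $1+A/k$. Charge a central cover $Ak$ if an earlier replica covers the pair from the same epoch, and $A$ otherwise.

In the current replica, expose $w$ first and then the decoys one at a time. Call the decoy of $S$ *repeating* if one of its centers is also a center of the decoy of $S$ in an earlier replica. Only repeating decoys can be charged $Ak$. Let $\kappa=(Ak)^\ell$ for a repeating decoy, and $\kappa=A^\ell$ otherwise.

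Let $J$ count the private nodes of the current decoy that were used by earlier replicas. There are at most $rk^2$ nodes of this kind. Let $J'\le J$ count those that lie in an earlier decoy sharing a center with the current one. There are at most $r\ell k$ nodes of this kind.

The product of the decoy's charges is at most $e^{AJ^2/k}\kappa^{J'}$. Since $J\le k$, convexity gives

$$e^{AJ^2/k}\le1+\frac Jk\,(e^{AJ}-1)\le1-\frac1k+\frac{B^J}k,\qquad B=2e^A .$$

Given the past, each private node is uniform among at least $n/2$ nodes. Therefore

$$\mathbb E\,\kappa^{J'}\le\Big(1+O\Big(\frac{\kappa k}n\Big)\Big)^k,\qquad \mathbb E\,B^J\kappa^{J'}\le\Big(1+O\Big(\frac{k^2+\kappa k}n\Big)\Big)^k=1+O(\eta).$$

So the expected product is $1+O(\eta)$ for a repeating decoy, and $1+O(\eta/k)$ for any other decoy.

The number of repeating decoys is at most the number of names $i$ for which $w_i$ falls in a certain set of at most $r\ell$ nodes, determined by $i$ and the earlier replicas. Let $X$ count these names in a group of size $m$. For $a\ge0$,

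$$\mathbb E(1+a)^X=\sum_ja^j\,\mathbb E\binom Xj\le\sum_{j\le m}a^j\binom mj\frac{(r\ell)^j}{m(m-1)\cdots(m-j+1)}\le e^{ar\ell}.$$

Take $a=O(\eta)$. There are at most two groups and at most $k$ decoys, so each replica contributes a factor $1+O(\eta)$. This proves the first statement.

If all densities are at most $4$, the charge $Ak$ is never needed. Every decoy then contributes $1+O(\eta/k)$, whatever $w$ is. $\square$

*Proof of Lemma 3.3.* Here all covers come from epoch $T$, and the centers of a replica are its nodes $x_t$ with $t\in T$. Charge a central cover $Ak$. Charge a non-central cover $A$ if some earlier cover of the pair is central, and $1+A/k$ otherwise.

Let $U$ be the set of at most $rk$ nodes used by the earlier replicas. Only pairs inside $U$ are charged. Among the nodes of the current replica other than $x_i$ and $x_j$, suppose that $a$ centers and $J$ non-centers fall in $U$.

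The pair $x_ix_j$ is not covered. So at most $(\ell+1)a+\ell J$ central covers are charged. A cover charged $A$ contains one of the at most $r\ell$ earlier centers, so there are at most $r\ell(J+2)$ such covers. At most $k(J+2)$ covers are charged $1+A/k$. For a constant $A'$, the product of the charges is therefore at most

$$A'\,(A'k^{\ell+1})^a\,(A'k^\ell)^J .$$

Given the past, each node other than $x_i$ and $x_j$ falls in $U$ with probability $O(k/n)$. The expected product is thus at most

$$A'\,(1+O(\eta))^\ell\,(1+O(\eta/k))^k=O(1).$$

Multiplying over the $r$ replicas proves the lemma. $\square$
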